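# A Gevrey Threshold for Model Reduction of Generic Polynomial Systems by Moment Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Astolfi showed that the moment of a stable polynomial system with $m$ inputs, at a signal generator of dimension $\sigma$, can be matched to any degree by a model of order $\sigma-m$. This paper studies how fast the coefficients of such a model, and of every other reduced-order model, must grow. The generator is polynomial, and its linear part is observable, has output rank $m<\sigma$, and has semi-simple imaginary eigenvalues. Its normal form is assumed to differ from a time-rescaled linear system, for the first time in degree $r+1$. A model of order $\sigma-m$ whose coefficients of degree $l$ are $O(R^l(l!)^{1/r})$ always exists. Conversely, suppose that the eigenvalues of the generator are simple, nonzero and free of low-order resonances. Then, for almost every stable polynomial system of degree at least two and sufficiently large order $n^{\rm o}$, no model of order less than $n^{\rm o}$ matches all degrees with coefficients $O(R^l(l!)^{\theta})$, $\theta<1/r$. Removing one state therefore costs the same exponent as removing all but $\sigma-m$. Without the nonresonance condition, the lower bound holds for $\theta<1/(r+2)$.

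**Keywords:** Model reduction, Moment matching, Center manifold, Gevrey series, Lower bounds

## 1. Introduction

Model reduction by moment matching replaces a system by a smaller one with the same response to the inputs produced by a signal generator. For nonlinear systems this response, the moment, is defined through the center manifold of the interconnection [2]. When the center manifold is not unique, its formal power series still provides a well-defined moment [3].

Huang and Astolfi [1] construct reduced-order models one degree at a time. Their Method I attains every precision $\kappa$ with $\sigma-m$ states, whatever the order $n^{\rm o}$ of the original model. They assume that the series involved converge, and they do not estimate the coefficients of the reduced-order model. These coefficients matter, since they determine the amplitudes at which the terms of high degree are small corrections. If Method I produces large coefficients, one may hope to obtain smaller ones by using more states, other poles, or a nonlinear state equation. We show that, generically, none of these choices improves the exponent of growth until the order reaches $n^{\rm o}$.

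Convergence of center manifolds is known for special center dynamics, see Aulbach [4] and Aguilar and Krener [5]. Sharp factorial (Gevrey) estimates are known for one-dimensional formal invariant manifolds [6, 7]. Such estimates do not by themselves constrain a reduced-order model, because a model with few, small coefficients can have a divergent moment of its own. The closest result in that direction is due to Rolin, Sanz and Schäfke [8]. For one-dimensional center dynamics, and under conditions on the eigenvalues and the Stokes coefficients, they prove that the components of the formal solution satisfy no analytic relation. Here the center dynamics has arbitrary dimension, and the reduced-order model is allowed to diverge.

The results are expressed through an index $r$ of the generator, which is assumed finite and equals $2$ for typical nonlinear oscillators. The contributions are as follows.

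1. For every analytic system with Hurwitz linear part, Method I yields a model of order $\sigma-m$ with coefficients $O(R^l(l!)^{1/r})$ (Theorem 1).

2. Under a nonresonance condition on the generator, and for almost every such polynomial system of degree at least two and sufficiently large order, no model of order less than $n^{\rm o}$ that matches all degrees has a smaller exponent (Theorem 3). Neither stability nor any structure is required of the reduced-order model.

3. Without the nonresonance condition, the same lower bound holds with exponent $1/(r+2)$. An example shows that $1/r$ can then fail (Remark 3).

The lower bound uses three classical ideas: the commutator method for Carleman inequalities [11], Tougeron's implicit function theorem [10], and the principle of Ilyashenko and Pérez-Marco [9] that one divergent member of a polynomial family forces almost all members to diverge.

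Section 2 gives the setting, and Section 3 proves the upper bound. Section 4 proves a lower bound for a scalar linear filter, which Section 5 transfers to all reduced-order models. Section 6 contains examples, and Section 7 concludes.

**Notation:** For $\gamma\in\mathbb R^\sigma$, we write $|\gamma|=\sum_j\gamma_j$ and $\|\gamma\|_1=\sum_j|\gamma_j|$. The product $a\cdot b=\sum_ja_jb_j$ is bilinear, and $e_j$ is the $j$-th unit vector. The coefficient of a series $x$ at the exponent $\alpha$ is $x_\alpha$. In estimates, $C$ denotes constants that may change from line to line. "Almost every" refers to Lebesgue measure.

## 2. Preliminary

The original model and the signal generator are
$$\dot x^{\rm o}=f^{\rm o}(x^{\rm o},u),\qquad y^{\rm o}=h^{\rm o}(x^{\rm o},u),\tag{1}$$
$$\dot v=s(v),\qquad u=\mathbf u(v),\tag{2}$$
with $x^{\rm o}\in\mathbb R^{n^{\rm o}}$, $u\in\mathbb R^m$, $y^{\rm o}\in\mathbb R^p$ and $v\in\mathbb R^\sigma$. All mappings vanish at the origin. The linear parts are $(A^{\rm o},B^{\rm o},C^{\rm o},D^{\rm o})$ and $(S_1,\mathbf U_1)$.

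**Assumption 1.** The mappings $s$ and $\mathbf u$ are polynomials of degree at most $d$, where $d\ge2$. The matrix $S_1$ is diagonalizable with imaginary eigenvalues, $(\mathbf U_1,S_1)$ is observable, and $\operatorname{rank}\mathbf U_1=m<\sigma$.

**Assumption 2.** The mappings $f^{\rm o}$ and $h^{\rm o}$ are analytic near the origin, and $A^{\rm o}$ is Hurwitz.

Let $\mathcal L=\sum_js_j(v)\,\partial/\partial v_j$. This operator does not lower degrees, and its degree-preserving part has imaginary eigenvalues. Hence $\mathcal L-\lambda$ is invertible on formal series when $\operatorname{Re}\lambda<0$. For the same reason,
$$\mathcal L\mathbf x^{\rm o}=f^{\rm o}(\mathbf x^{\rm o},\mathbf u)\tag{3}$$
has a unique formal solution without constant term. The moment is $\mathbf y^{\rm o}=h^{\rm o}(\mathbf x^{\rm o},\mathbf u)$. These are the series computed in [1].

### 2.1. Models of Gevrey Class

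**Definition 1.** A *model of order $n$* is a system $\dot x=f(x,u)$, $y=h(x,u)$, with $x\in\mathbb R^n$, where $f$ and $h$ are formal power series without constant term. It *matches with precision of degree $\kappa$* if $\mathcal L\mathbf x=f(\mathbf x,\mathbf u)$ has a formal solution without constant term for which $h(\mathbf x,\mathbf u)-\mathbf y^{\rm o}$ has no terms of degree at most $\kappa$. The value $\kappa=\infty$ is allowed.

**Definition 2.** For $\theta\ge0$, the class $\mathcal G_\theta$ consists of the formal series $F$ such that $|F_\alpha|\le R^{|\alpha|+1}(|\alpha|!)^\theta$ for some $R$. A model is of class $\mathcal G_\theta$ if $f$ and $h$ are.

Let $\mathbf F_l$ and $\mathbf H_l$ be the matrices of the coefficients of degree $l$ of $f$ and $h$. A model is of class $\mathcal G_\theta$ if and only if, for some $R$,
$$\|\mathbf F_l\|+\|\mathbf H_l\|\le R^l(l!)^\theta,\qquad l\ge1.\tag{4}$$
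The class $\mathcal G_0$ consists of the convergent series. The next two lemmas are standard, and are proved in the Appendix.

**Lemma 1.** *The class $\mathcal G_\theta$ is closed under sums, products, differentiation, exact division by a coordinate, and substitution of series of $\mathcal G_\theta$ without constant term. The implicit and inverse function theorems hold in $\mathcal G_\theta$.*

In particular, an analytic change of the state coordinates cannot improve the class of a model.

**Lemma 2 (cf. [9]).** *Let $F(\mathbf c;v)=\sum_\alpha F_\alpha(\mathbf c)v^\alpha$, where $F_\alpha$ is a polynomial of degree $O(|\alpha|)$ in a parameter vector $\mathbf c$. Suppose $F(\mathbf c;\cdot)\in\mathcal G_\theta$ on a set of real $\mathbf c$ of positive measure. Then $F(\mathbf c;\cdot)\in\mathcal G_\theta$ for all complex $\mathbf c$, with $R$ uniform on bounded sets.*

### 2.2. The Index of the Signal Generator

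Let $i\omega_1,\dots,i\omega_\sigma$ be the eigenvalues of $S_1$. The nonzero $\omega_j$ occur in opposite pairs. In complex coordinates $z$ with diagonal linear part,
$$\mathcal Lz^\alpha=\mathcal Sz^\alpha+\sum_\gamma(c_\gamma\cdot\alpha)z^{\alpha+\gamma},\qquad \mathcal Sz^\alpha=i(\omega\cdot\alpha)z^\alpha,$$
with $c_\gamma\in\mathbb C^\sigma$. The sum is over the *admissible* $\gamma\in\mathbb Z^\sigma$, namely those with $|\gamma|\ge1$ and $\gamma+e_j\ge0$ for some $j$. They satisfy $\|\gamma\|_1\le3|\gamma|$. If $\gamma_j=-1$, then $c_\gamma$ is a multiple of $e_j$.

Call $\gamma$ *resonant* if $\omega\cdot\gamma=0$. By the Poincaré–Dulac theorem [13], a formal change of coordinates removes all nonresonant terms. Fix such a normal form and set
$$r=\min\{|\gamma|:c_\gamma\notin\mathbb C\omega\},\qquad \Gamma=\{\gamma:|\gamma|=r,\ c_\gamma\notin\mathbb C\omega\}.$$
Terms with $c_\gamma\in\mathbb C\omega$ only rescale time. Thus $r+1$ is the first degree in which the normal form is not a scalar multiple of its linear part.

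**Assumption 3.** The index $r$ is finite.

**Assumption 4 (Nonresonance).** Some vertex of the convex hull of $\Gamma$ has nonnegative entries.

Assumption 4 is used only to determine the exponent
$$\theta_0=\begin{cases}1/r,&\text{if Assumption 4 holds},\\ 1/(r+2),&\text{otherwise}.\end{cases}$$

**Remark 1.** Suppose the eigenvalues of $S_1$ are $\pm i\nu_1,\dots,\pm i\nu_{\sigma/2}$, and $k\cdot\nu\ne0$ for all integer vectors $k$ with $0<\|k\|_1\le r+2$. Then Assumption 4 holds, because an element of $\Gamma$ with a negative entry would give such a relation. If there is no relation with $0<\|k\|_1\le4$, then $r=2$ for almost all choices of the cubic terms of $s$. Linear generators have $r=\infty$ and are not considered here.

**Lemma 3.** *Suppose Assumptions 1 and 3 hold. There are analytic coordinates $z$ and a polynomial $g$, with $g(0)=1$ and only resonant monomials, such that*
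$$g^{-1}\mathcal Lz^\alpha=\mathcal Sz^\alpha+\sum_{|\gamma|\ge r}(c_\gamma\cdot\alpha)z^{\alpha+\gamma},\qquad\|c_\gamma\|\le C^{|\gamma|}.\tag{5}$$
*The terms with $|\gamma|\le4r$ are resonant. The nonzero terms with $|\gamma|=r$ are the terms of the normal form with $\gamma\in\Gamma$.*

**Proof.** Truncate the normalizing transformation so that $\mathcal L$ agrees with the normal form for $|\gamma|\le4r$. A nonzero term with $|\gamma|\le r$ and $\gamma\notin\Gamma$ has $c_\gamma=ig_\gamma\omega$ for a scalar $g_\gamma$. This vector has at least two nonzero entries, so $\gamma\ge0$. Put $g=1+\sum g_\gamma z^\gamma$, summed over these terms. Dividing $\mathcal L=g\mathcal S+(\mathcal L-g\mathcal S)$ by $g$ gives (5). ∎

From now on, $c_\gamma$ denotes the coefficients in (5).

## 3. Upper Bound Based on Method I

**Lemma 4.** *Under Assumptions 1–3, $\mathbf x^{\rm o}$ and $\mathbf y^{\rm o}$ belong to $\mathcal G_{1/r}$.*

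**Proof.** Put $\mathcal N=g^{-1}\mathcal L-\mathcal S$ and $\varphi(x,z)=g^{-1}f^{\rm o}(x,\mathbf u)-A^{\rm o}x$. Then (3) reads
$$\mathbf x^{\rm o}=(\mathcal S-A^{\rm o})^{-1}\big(\varphi(\mathbf x^{\rm o},z)-\mathcal N\mathbf x^{\rm o}\big),\tag{6}$$
and both $\varphi$ and $\partial\varphi/\partial x$ vanish at the origin.

Fix $l$ and work modulo terms of degree greater than $l$, with the submultiplicative norm $\sum_\alpha\|x_\alpha\|\varepsilon^{|\alpha|}$. The norm of $(\mathcal S-A^{\rm o})^{-1}$ is at most $K_0=\sup_{t\in\mathbb R}\|(itI-A^{\rm o})^{-1}\|$. For small $\varepsilon$, the norm of $\mathcal N$ is at most $Cl\varepsilon^r$, and $\|\varphi(0,z)\|\le K_1\varepsilon$. On the ball of radius $2K_0K_1\varepsilon$, the Lipschitz constant of $\varphi$ is at most $C\varepsilon$. None of these constants depends on $l$.

Take $\varepsilon=\varepsilon_0l^{-1/r}$ with $\varepsilon_0$ small. The right-hand side of (6) is then a contraction of that ball, in the space of series without constant term. Its fixed point is the truncation of $\mathbf x^{\rm o}$. For $|\alpha|=l$ this gives
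$$\|\mathbf x^{\rm o}_\alpha\|\le C\varepsilon^{1-l}\le C^l(l!)^{1/r}.$$
Lemma 1 transfers the bound to the coordinates $v$ and to $\mathbf y^{\rm o}$. ∎

**Theorem 1.** *Under Assumptions 1–3, there is a model of order $\sigma-m$ and class $\mathcal G_{1/r}$, with a linear Hurwitz state equation, that matches with precision of degree $\infty$.*

**Proof.** By observability, the rows $b\,\mathbf U_1(S_1-\mu I)^{-1}$, with $b\in\mathbb R^{1\times m}$ and $\mu<0$, span $\mathbb R^{1\times\sigma}$. Choose $\sigma-m$ of them, with data $(b_k,\mu_k)$, that complete the rows of $\mathbf U_1$ to a basis. Let $A=\operatorname{diag}(\mu_k)$, and let $B$ have rows $b_k$.

The solution of $\mathcal L\mathbf x=A\mathbf x+B\mathbf u$ has the chosen rows as its linear part. It belongs to $\mathcal G_{1/r}$ by Lemma 4 applied to $\dot x=Ax+Bu$. Thus $\Phi=(\mathbf x,\mathbf u)$ is invertible in $\mathcal G_{1/r}$, and $h=\mathbf y^{\rm o}\circ\Phi^{-1}$ is the required output map. ∎

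**Remark 2.** Given $(A,B)$, the series $h$ is unique. It is therefore the one produced by Method I of [1] with $\mathbf F_l=0$ for $l\ge2$. Its truncations match with every finite precision and satisfy (4), with $\theta=1/r$ and a common $R$.

## 4. Lower Bound for Linear Dynamics

This section treats a scalar stable filter driven by the rational function
$$q_a(v)=\frac{(a\cdot v)^2}{1-a\cdot v},\qquad a\in\mathbb R^\sigma.$$
A single term of (5) with $\gamma\in\Gamma$ would produce factorial growth in the response. The difficulty is to show that the other terms cannot cancel it.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, $\operatorname{Re}\lambda<0$ and $0\le\theta<\theta_0$. Then there is $a\in\mathbb R^\sigma$ such that $(\mathcal L-\lambda)^{-1}q_a\notin\mathcal G_\theta$.*

**Proof.** Suppose that $(\mathcal L-\lambda)^{-1}q_a\in\mathcal G_\theta$ for every $a$. Coefficients are taken in the coordinates $z$ of Lemma 3.

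*Step 1: test solutions.* Let $\gamma_0$ be a vertex of the convex hull of $\Gamma$, chosen nonnegative if possible, and let $c_0=c_{\gamma_0}$. There are a real vector $\xi\ge0$ and $\tau>0$ such that
$$\omega\cdot\xi=0,\qquad c_0\cdot(\xi+t\gamma_0)\ne0\ \ (0\le t\le\tau),\qquad\theta(|\xi|+r\tau)<\tau.\tag{7}$$
There are three cases.

- If $\gamma_0\ge0$ and $c_0\cdot\gamma_0\ne0$, take $\xi=\gamma_0$ and $\tau$ large.
- If $\gamma_0\ge0$ and $c_0\cdot\gamma_0=0$, note that the subspace $\omega\cdot\xi=0$ contains $(1,\dots,1)$ and is not annihilated by $c_0$. Take a positive $\xi$ in it with $c_0\cdot\xi\neq0$, and $\tau$ large.
- If the $j$-th entry of $\gamma_0$ is $-1$, then $c_0$ is a nonzero multiple of $e_j$ and $\theta<1/(r+2)$. Take $\xi=e_j$ if $\omega_j=0$, and $\xi=e_j+e_k$ with $\omega_k=-\omega_j$ otherwise. Take $\tau<1$ close to $1$.

For a large integer $N$, put $\alpha_0=\lfloor N\xi\rfloor$ and
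$$x=(\mathcal L-\lambda)^{-1}(gz^{\alpha_0}).$$
All constants below are independent of $N$.

We have $q_a=\sum_{|\beta|\ge2}(|\beta|!/\beta!)a^\beta v^\beta$. Hence the coefficient of $z^\alpha$ in $(\mathcal L-\lambda)^{-1}q_a$ is a polynomial in $a$ of degree at most $|\alpha|$. By Lemma 2 and Cauchy's estimate in $a$, the coefficient of $z^\alpha$ in $(\mathcal L-\lambda)^{-1}v^\beta$ is at most $C^{|\alpha|}(|\alpha|!)^\theta$ in modulus, uniformly in $|\beta|\ge2$.

The function $gz^{\alpha_0}$ is bounded on a fixed small polydisc in $v$, uniformly in $N$. Its coefficient at $v^\beta$ is therefore at most $C^{|\beta|}$. Summing over $|\beta|\le|\alpha|$ gives
$$|x_\alpha|\le C^{|\alpha|}(|\alpha|!)^\theta.\tag{8}$$

*Step 2: expansion in paths.* The series $x$ solves $Px=z^{\alpha_0}$, where
$$P=g^{-1}(\mathcal L-\lambda)=\mathcal S-\lambda+\sum_\gamma P_\gamma,\qquad P_\gamma z^\alpha=(c_\gamma\cdot\alpha+c'_\gamma)z^{\alpha+\gamma}.$$
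Here $c_\gamma=0$ for $|\gamma|<r$, and the $c'_\gamma$ are the coefficients of $\lambda(1-1/g)$. Every nonzero $P_\gamma$ with $|\gamma|\le4r$ is resonant.

There are a linear form $\ell$ and $\rho\in(0,3/(4r))$ such that
$$\begin{aligned}&\ell(\gamma_0)=1,\\ &\ell(\gamma)\ge3|\gamma|/(4r)&&\text{for all admissible }\gamma,\\ &\ell(\gamma)\ge1+\rho|\gamma|&&\text{if }c_\gamma\ne0\text{ and }\gamma\ne\gamma_0.\end{aligned}\tag{9}$$
To obtain $\ell$, add to $|\gamma|/r$ a small multiple of a linear form that vanishes at $\gamma_0$ and is positive on $\Gamma\setminus\{\gamma_0\}$. Define
$$t(\alpha)=\ell(\alpha-\alpha_0),\qquad\Delta(\alpha)=\|\alpha-\alpha_0-t(\alpha)\gamma_0\|_1.$$

Expand $P^{-1}$ as a Neumann series about $\mathcal S-\lambda$, whose eigenvalues have modulus at least $|\operatorname{Re}\lambda|$. This writes $x_\alpha$ as a sum over paths from $\alpha_0$ to $\alpha$ with admissible steps.

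Suppose $t(\alpha)\le\tau N$. By (9), the steps have total degree $O(N)$. Hence there are at most $C^N$ paths, and all exponents visited are $O(N)$. A step $\gamma$ contributes a factor at most $C^{|\gamma|}N$ if $c_\gamma\ne0$, and at most $C^{|\gamma|}$ otherwise. For $\gamma\ne\gamma_0$, this is at most $C^{|\gamma|}N^{\ell(\gamma)-\rho|\gamma|}$. Such a step increases $\Delta$ by at most $C|\gamma|$, whereas $\gamma_0$ does not change $\Delta$. So, for some $\rho'>0$,
$$|x_\alpha|\le C^NN^{\,t(\alpha)-\rho'\Delta(\alpha)}\qquad\text{if }t(\alpha)\le\tau N.\tag{10}$$

Now fix $k$ and take $\alpha=\alpha_0+k\gamma_0$. On the path consisting of $k$ steps $\gamma_0$, all denominators equal $i\omega\cdot\alpha_0-\lambda=O(1)$, and the $k$ numerators are of exact order $N$ by (7). The other paths are bounded in number, and each contributes $O(N^{k-\rho})$. Thus, for some $\varepsilon_k>0$ and all large $N$,
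$$|x_{\alpha_0+k\gamma_0}|\ge\varepsilon_kN^k.\tag{11}$$

*Step 3: a weighted inequality.* Consider the tube
$$T=\{\alpha\in\mathbb Z^\sigma:0\le t(\alpha)\le\tau N,\ \Delta(\alpha)\le\delta N\}.$$
By (7), we can fix $\delta>0$, and then $\eta\in(0,1/3)$, such that $|c_0\cdot\alpha|\ge N/C$ on $T$ and
$$\eta\tau<\rho'\delta,\qquad\theta(|\xi|+r\tau+\delta)<(1-\eta)\tau.\tag{12}$$
Give Laurent polynomials the Hilbert norm
$$\|y\|^2=\sum_\alpha|y_\alpha|^2W(\alpha)^2,\qquad W(\alpha)=N^{-(1-\eta)t(\alpha)}e^{Kt(\alpha)^2/N},$$
where $K$ is a constant chosen below. Let $Q=\mathcal S-\lambda+\sum_{|\gamma|\le4r}P_\gamma$. We claim that, for large $N$,
$$\|y\|\le CN^{1/2-\eta}\|Qy\|\qquad\text{for all }y\text{ supported in }T.\tag{13}$$

In the orthonormal basis $z^\alpha/W(\alpha)$, the operator $P_\gamma$ is the shift by $\gamma$ with weight
$$b_\gamma(\alpha)=(c_\gamma\cdot\alpha+c'_\gamma)\,N^{-(1-\eta)\ell(\gamma)}\exp\!\big(K\ell(\gamma)(2t(\alpha)+\ell(\gamma))/N\big).$$
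The following estimates hold uniformly within bounded distance of $T$.

- The modulus of $b_{\gamma_0}$ is of exact order $N^\eta$. Under a bounded shift of $\alpha$, $b_{\gamma_0}$ changes by $O(N^{\eta-1})$.
- By (9), every other $b_\gamma$ in $Q$ is $o(N^\eta)$. Under a bounded shift it changes by $o(N^{\eta-1})$.
- We have $|b_{\gamma_0}(\alpha)/b_{\gamma_0}(\alpha-\gamma_0)|\ge(1-C_1/N)e^{2K/N}$, with $C_1$ independent of $K$. We take $K=C_1+1$, so that this ratio is at least $1+1/N$ for large $N$.

The operator $\mathcal S-\lambda$ is diagonal and commutes with resonant shifts and their adjoints. Therefore
$$Q^*Q-QQ^*=\sum_{|\gamma|,|\gamma'|\le4r}[P_\gamma^*,P_{\gamma'}].$$
The commutator $[P_\gamma^*,P_{\gamma'}]$ is the shift by $\gamma'-\gamma$ with weight
$$b_{\gamma'}(\alpha)\overline{b_\gamma(\alpha+\gamma'-\gamma)}-b_{\gamma'}(\alpha-\gamma)\overline{b_\gamma(\alpha-\gamma)}.$$
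For $\gamma=\gamma'=\gamma_0$, this weight is at least $N^{2\eta-1}/C$ on $T$. For each of the finitely many other pairs it is $o(N^{2\eta-1})$. Since $\|Qy\|^2\ge\langle(Q^*Q-QQ^*)y,y\rangle$, inequality (13) follows.

*Step 4: contradiction.* Let $\Pi$ retain the terms with $t(\alpha)\le\tau N$. Write $\Pi x=y+y'$, with $y$ supported in $T$ and $y'$ outside $T$. Since $P$ does not decrease $t$,
$$Qy=z^{\alpha_0}-\Pi(P-Q)y-\Pi Py'+(1-\Pi)Qy.\tag{14}$$
The first term has norm $1$. We estimate the other three.

On the support of $\Pi x$, the norm of $\Pi P_\gamma$ is at most
$$C^{|\gamma|}N^{1-(1-\eta)\ell(\gamma)}\le C^{|\gamma|}N^{1-|\gamma|/(2r)}.$$
Summing over $|\gamma|>4r$ shows that the second term has norm $O(\|y\|/N)$.

The same estimate shows that the third term has norm $O(N\|y'\|)$. By (10), $\|y'\|\le C^NN^{(\eta\tau-\rho'\delta)N}$. So the third term tends to zero by (12).

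The fourth term involves only exponents $\alpha\in T$ with $t(\alpha)\ge\tau N-O(1)$. These satisfy $|\alpha|\le(|\xi|+r\tau+\delta)N$. By (8),
$$|x_\alpha|W(\alpha)\le C^NN^{[\theta(|\xi|+r\tau+\delta)-(1-\eta)\tau]N}.$$
So the fourth term also tends to zero by (12).

Now (13) and (14) give $\|y\|=O(N^{1/2})$. On the other hand, (11) gives $\|y\|\ge\varepsilon_kN^{k\eta}$ for every fixed $k$ and large $N$. Taking $k>1/(2\eta)$ yields a contradiction. ∎

## 5. Lower Bound for All Reduced-Order Models

Let $\Omega$ be the rational span of the eigenvalues of $S_1$.

**Assumption 5.** The eigenvalues $\lambda_1,\dots,\lambda_{n^{\rm o}}$ of $A^{\rm o}$ are linearly independent over $\mathbb Q$ modulo $\Omega$.

This holds for almost every $A^{\rm o}$. Indeed, there are countably many possible relations. For each of them, the product over all orderings of the eigenvalues is a nonzero polynomial in the entries of $A^{\rm o}$.

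We use complex coordinates in which $A^{\rm o}=\operatorname{diag}(\lambda_j)$. When $f^{\rm o}$ is a polynomial of degree at most $L$, we write
$$\mathbf c=(B^{\rm o},\mathbf F_2^{\rm o},\dots,\mathbf F_L^{\rm o})$$
for its remaining coefficients, taken in the original real coordinates. Complex values of $\mathbf c$ are also used. The complement of $J\subset\{1,\dots,n^{\rm o}\}$ is denoted by $J'$.

### 5.1. Key Lemmas

We first recall the spectral decomposition associated with a formal vector field $\mathcal X$ that vanishes at the origin. The field acts on each finite-dimensional space of truncated series, and the generalized eigenspace decompositions of these spaces are compatible. Every series is thus a formally convergent sum $F=\sum_\mu F_{[\mu]}$, where $F_{[\mu]}$ is its component of *type* $\mu$.

By the Leibniz rule, types add under multiplication. An $\mathcal X$-invariant ideal that contains $F$ also contains every sum $\sum_\mu a_\mu F_{[\mu]}$ with $a_\mu\in\mathbb C$. This is because, after truncation, such a sum is a polynomial in $\mathcal X$ applied to $F$, and ideals of formal power series rings are closed.

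For the vector field of the interconnection (1)–(2), let $\zeta_j$ be the component of $x_j^{\rm o}$ of type $\lambda_j$. Its linear part is $x^{\rm o}_j$ plus a linear function of $v$, so $(\zeta,v)$ are formal coordinates. Series in $v$ have types in $\Omega$. By Assumption 5,
$$\text{the part of }\sum_\beta\zeta^\beta a_\beta(v)\text{ with types in }\lambda_j+\Omega\text{ is }\zeta_j\,a_{e_j}(v).\tag{15}$$

**Lemma 5.** *Suppose Assumptions 1, 2 and 5 hold, with $f^{\rm o}$ possibly complex, and let $J'\ne\emptyset$.*

1. *The equation*
$$\frac{\partial\psi}{\partial x^{\rm o}_J}f^{\rm o}_J(x^{\rm o}_J,\psi,\mathbf u)+\mathcal L\psi=f^{\rm o}_{J'}(x^{\rm o}_J,\psi,\mathbf u)\tag{16}$$
*has a unique formal solution $\psi_J(x^{\rm o}_J,v)$ with $\psi_J(0,0)=0$ and $(\partial\psi_J/\partial x^{\rm o}_J)(0,0)=0$.*

2. *For polynomial $f^{\rm o}$, the coefficient of $(x^{\rm o}_J)^\beta v^\alpha$ in $\psi_J$ is a polynomial in $\mathbf c$ of degree less than $|\beta|+2|\alpha|$.*

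3. *The entries of $x^{\rm o}_{J'}-\psi_J$ generate the same ideal as $\zeta_k$, $k\in J'$. Moreover, $\psi_\emptyset=\mathbf x^{\rm o}$ and $\mathbf x^{\rm o}_{J'}=\psi_J(\mathbf x^{\rm o}_J,v)$.*

**Proof.** Give $x^{\rm o}$ weight $1$ and $v$ weight $2$, so that $\psi$ has weight at least $2$. Keep on the left of (16) only the terms that come from $A^{\rm o}$ and $S_1$. They form a weight-preserving operator with eigenvalues
$$\sum_{j\in J}\beta_j\lambda_j+i\omega\cdot\alpha-\lambda_k\ne0,\qquad k\in J'.$$
In each weight, the remaining terms involve only lower weights of $\psi$. This proves 1).

For 2), suppose that in the lower weights of $\psi$ the degree in $\mathbf c$ is less than the weight. Each monomial of $f^{\rm o}-A^{\rm o}x^{\rm o}$ has a coefficient linear in $\mathbf c$, and it contains an input or at least two factors. After substitution, its degree in $\mathbf c$ is therefore less than its weight. Multiplication by $\partial\psi/\partial x^{\rm o}_J$ preserves this property, and so does the nonlinear part of $\mathcal L$. This completes the induction.

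By (15), the ideal generated by $\zeta_k$, $k\in J'$, is invariant. By the formal implicit function theorem, it is the ideal of a graph $x^{\rm o}_{J'}=\psi$ with $\psi$ of weight at least $2$. Invariance of the graph is (16), so $\psi=\psi_J$. For $J=\emptyset$, (16) is (3). Hence all $\zeta_k$ vanish on $x^{\rm o}=\mathbf x^{\rm o}$, which gives the last identity. ∎

The next lemma shows that a reduced-order model forces one of these invariant graphs to inherit its class. It is in the spirit of Gabrielov's results on formal relations between analytic functions [14], but the proof uses only implicit function theorems.

**Lemma 6.** *Suppose Assumptions 1, 2 and 5 hold and $(C^{\rm o},A^{\rm o})$ is observable. Suppose a model of order $n<n^{\rm o}$ and class $\mathcal G_\theta$ matches with precision of degree $\infty$. Then there are a set $J$ with at most $n$ elements and an integer $M\ge1$ such that*
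$$\psi_J(\phi(v),v)\in\mathcal G_\theta$$
*for every convergent series $\phi$ that agrees with $\mathbf x^{\rm o}_J$ in degrees less than $M$.*

**Proof.** Put $w=(x^{\rm o},x)$ and $\mathbf w=(\mathbf x^{\rm o},\mathbf x)$. Let $\mathcal X$ be the vector field of both models driven by the generator, and let
$$\mathcal I=\{F(w,v)\in\mathcal G_\theta:F(\mathbf w(v),v)=0\}.$$
Then $\mathcal X\mathcal I\subset\mathcal I$, and $\mathcal I$ contains the entries of $h^{\rm o}(x^{\rm o},\mathbf u)-h(x,\mathbf u)$.

*Step 1: the relations define a formal manifold.* Let $\mathbb K$ be the fraction field of $\mathbb C[[v]]$. Choose $F=(F_1,\dots,F_k)$ in $\mathcal I$ whose $w$-gradients at $\mathbf w$ form a basis of the $\mathbb K$-span of all such gradients. Split the variables as $w=(w',w'')$ so that $\det\partial F/\partial w''$ is nonzero at $\mathbf w$. Then
$$\mathcal B=\mathbb K[[w-\mathbf w]]/(F_1,\dots,F_k)\cong\mathbb K[[w'-\mathbf w']].$$
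For each variable $w'_a$ define
$$E_a=\det\Big(\frac{\partial F}{\partial w''}\Big)\frac{\partial}{\partial w'_a}-\Big[\operatorname{adj}\Big(\frac{\partial F}{\partial w''}\Big)\frac{\partial F}{\partial w'_a}\Big]\cdot\frac{\partial}{\partial w''}.$$
These vector fields have coefficients in $\mathcal G_\theta$ and annihilate $F$. By the choice of $F$, they map $\mathcal I$ into $\mathcal I$. On $\mathcal B$ they act as a unit times $\partial/\partial w'_a$.

It follows that $\mathcal I$ maps to zero in $\mathcal B$. Otherwise, choose an element of $\mathcal I$ whose image is nonzero and has least order. This order is positive, and some $E_a$ lowers it, a contradiction.

Let $\mathcal P$ be the kernel of $\mathbb C[[w,v]]\to\mathcal B$. It contains $\mathcal I$. The derivation $\mathcal X$ extends to $\mathbb K[[w-\mathbf w]]$ and maps each $F_i$ into $\mathcal I$. It therefore preserves the ideal $(F_1,\dots,F_k)$, and so $\mathcal P$ is $\mathcal X$-invariant.

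*Step 2: the set $J$.* Put $J=\{j:\zeta_j\notin\mathcal P\}$. Let $\Omega'$ be the rational span of $\Omega$ and the eigenvalues of $A=(\partial f/\partial x)(0,0)$. All types of $h(x,\mathbf u)$ lie in $\Omega'$.

Suppose $\lambda_j\notin\Omega'$. By observability, $C^{\rm o}_{ij}\ne0$ for some $i$. By (15), the part of $h^{\rm o}_i-h_i$ with types in $\lambda_j+\Omega$ is $\zeta_ja(v)$, with $a(0)=C^{\rm o}_{ij}$. This part lies in $\mathcal P$, so $\zeta_j\in\mathcal P$.

Thus $\lambda_j\in\Omega'$ for all $j\in J$. Since $\dim_{\mathbb Q}\Omega'/\Omega\le n$, the set $J$ has at most $n$ elements. By Lemma 5, the entries of $x^{\rm o}_{J'}-\psi_J$ lie in $\mathcal P$.

*Step 3: the variables $x^{\rm o}_J$ can be included in $w'$.* For $j\in J$, choose a $\mathbb Q$-linear map $\pi_j:\mathbb C\to\mathbb Q$ that equals $1$ at $\lambda_j$ and vanishes on $\Omega$ and at the other $\lambda_i$. Then
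$$\mathcal D_jG=\sum_\mu\pi_j(\mu)G_{[\mu]}$$
defines a continuous derivation of $\mathbb C[[w,v]]$ that annihilates $\mathbb C[[v]]$ and preserves $\mathcal P$. It is a formal vector field in $w$, and on $\mathcal B$ it induces a $\mathcal B$-linear combination of the $E_a$.

The matrix $(\mathcal D_j\zeta_i)_{i,j\in J}=\operatorname{diag}(\zeta_j)$ has nonzero determinant in the domain $\mathcal B$. Modulo $\mathcal P$, each $\zeta_i$ is a series in $(x^{\rm o}_J,v)$. By the chain rule, $(\mathcal D_jx^{\rm o}_i)_{i,j\in J}$ also has nonzero determinant in $\mathcal B$.

Hence the matrix $(E_ax^{\rm o}_i)_{a,\,i\in J}$ has a minor that uses all $i\in J$ and is not in $\mathcal P$. This minor belongs to $\mathcal G_\theta$ but not to $\mathcal I$, so it is nonzero at $\mathbf w$. The gradients of $F_1,\dots,F_k$ and of $x^{\rm o}_i$, $i\in J$, are therefore independent at $\mathbf w$. We may thus choose the splitting anew, so that $w'$ contains $x^{\rm o}_J$ and
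$$\delta(v)=\det\frac{\partial F}{\partial w''}(\mathbf w(v),v)\ne0.$$
Let $\nu$ be the order of $\delta$ at the origin, and put $M=2\nu+1$.

*Step 4: formal curves on which $\mathcal P$ vanishes.* Following Tougeron [10], substitute
$$w'=\mathbf w'+\delta^2\xi,\qquad w''=\mathbf w''+\delta\Psi\tag{17}$$
in $F=0$. Multiply by the adjugate of $(\partial F/\partial w'')(\mathbf w,v)$ and divide by $\delta^2$. The result has the form
$$\Psi+(\text{terms linear in }\xi)+(\text{terms of degree at least two in }\xi,\Psi)=0,$$
with coefficients in $\mathbb C[[v]]$. It has a formal solution $\Psi(\xi,v)$ with $\Psi(0,v)=0$. With this solution, (17) defines a homomorphism $\mathbb K[[w-\mathbf w]]\to\mathbb K[[\xi]]$ that annihilates $F$, and hence $\mathcal P$.

Given $\phi$, extend it by Taylor polynomials to a convergent $\phi'$ that agrees with $\mathbf w'$ in degrees less than $M$. Let $b\in\mathbb R^\sigma$ be such that $\delta(tb)$ has order $\nu$ in $t$; almost every $b$ has this property. Put
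$$v=tb,\qquad\xi=\frac{\phi'(tb)-\mathbf w'(tb)}{\delta(tb)^2}\in t\,\mathbb C[[t]]$$
in (17). We obtain a formal curve on which $\mathcal P$ vanishes, with $w'(t)=\phi'(tb)$ and $w(t)=\mathbf w(tb)+O(t^{\nu+1})$.

*Step 5: these curves are of class $\mathcal G_\theta$.* The series $w''(t)$ solves
$$G(t,w''):=F(\phi'(tb),w'',tb)=0,$$
where $G\in\mathcal G_\theta$. Let $w_0(t)$ be its Taylor polynomial of degree $2\nu+1$, and let $Z(t)=(\partial G/\partial w'')(t,w_0(t))$. Then $G(t,w_0)=O(t^{2\nu+2})$, and $\det Z$ has order $\nu$. Consequently
$$H(t,\chi)=t^{-2\nu-1}\operatorname{adj}Z(t)\;G(t,w_0(t)+t^{\nu+1}\chi)$$
is a series in $\mathcal G_\theta$, with $H(0,0)=0$ and $(\partial H/\partial\chi)(0,0)$ invertible. The series $\chi=t^{-\nu-1}(w''-w_0)$ has no constant term and solves $H=0$. By Lemma 1, $w''(t)\in\mathcal G_\theta$.

On the curve, $x^{\rm o}_{J'}=\psi_J(\phi(tb),tb)$. This series in $t$ is therefore in $\mathcal G_\theta$ for almost every $b$. Lemma 2 with parameter $b$, followed by Cauchy's estimate on the unit polydisc, gives $\psi_J(\phi(v),v)\in\mathcal G_\theta$. ∎

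It remains to realize the filter of Theorem 2 within a polynomial system that has the prescribed linear part. We require
$$\big(L\ge d+2\ \text{ and }\ n^{\rm o}\ge\sigma+2\big)\qquad\text{or}\qquad\Big(L\ge2\ \text{ and }\ n^{\rm o}\ge2\tbinom{\sigma+d}{d}\Big).\tag{18}$$

**Lemma 7.** *Suppose Assumptions 1 and 5 and condition (18) hold, and $A^{\rm o}$ is Hurwitz. For every $j$ and $a$, there is a complex $\mathbf c$ for which $\mathbf x^{\rm o}_j=(\mathcal L-\lambda_j)^{-1}q_a$ and all other entries of $\mathbf x^{\rm o}$ converge.*

**Proof.** We first choose a list $\chi$ of fewer than $n^{\rm o}$ convergent functions, beginning with $v_1,\dots,v_\sigma$. Call a function *representable* if it is a polynomial in $\chi$ whose terms have degrees between $2$ and $L$. The following must be representable: $q_a$, the nonlinear parts of $s$ and $\mathbf u$, and $\chi_k$ and $\mathcal L\chi_k$ for $k>\sigma$.

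In the first case of (18), take $\chi=(v,q_a)$ and use
$$q_a=(a\cdot v)^2+(a\cdot v)q_a,\qquad\mathcal Lq_a=(a\cdot s)\big((1+a\cdot v+q_a)^2-1\big).$$

In the second case, let $\chi$ consist of $v^\alpha$ for $1\le|\alpha|\le d$ and $v^\alpha/(1-a\cdot v)$ for $2\le|\alpha|\le d$. Products of two entries give $v^\alpha(1-a\cdot v)^{-k}$ for $k=0,1,2$ and $k+2\le|\alpha|\le2d$. The identity
$$(1-a\cdot v)^{-k}=(1-a\cdot v)^{1-k}+(a\cdot v)(1-a\cdot v)^{-k}$$
adds the cases $|\alpha|=k+1$ for $k=1,2$. All the required functions are linear combinations of these.

Relabel the eigenvalues so that $j=n^{\rm o}$. Write $[G]$ for the polynomial representing $G$, evaluated at the state. By observability, there is a complex matrix $K$ such that $S_1-K\mathbf U_1$ has eigenvalues $\lambda_1,\dots,\lambda_\sigma$. With $\bar x=(x_1,\dots,x_\sigma)$, consider
$$\begin{aligned}\dot{\bar x}&=(S_1-K\mathbf U_1)\bar x+Ku+[\,s-S_1v-K(\mathbf u-\mathbf U_1v)\,],\\ \dot x_k&=\lambda_k(x_k-[\chi_k])+[\mathcal L\chi_k]\quad\text{for the other entries of }\chi,\\ \dot x_j&=\lambda_jx_j+[q_a],\end{aligned}$$
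and $\dot x_k=\lambda_kx_k$ for the unused states. The solution of (3) has entries $\chi_k$, $(\mathcal L-\lambda_j)^{-1}q_a$ and $0$, respectively. A linear change of $\bar x$ turns the linear part in the state into $\operatorname{diag}(\lambda_k)$. ∎

### 5.2. The Main Result

**Theorem 3.** *Suppose Assumptions 1 and 3 and condition (18) hold. Let $A^{\rm o}$ be a real Hurwitz matrix that satisfies Assumption 5. Then, for almost every real $\mathbf c=(B^{\rm o},\mathbf F^{\rm o}_2,\dots,\mathbf F^{\rm o}_L)$ and every analytic $h^{\rm o}$ with $(C^{\rm o},A^{\rm o})$ observable, the following holds. Every model of class $\mathcal G_\theta$, $0\le\theta<\theta_0$, that matches with precision of degree $\infty$ has order*
$$n\ge n^{\rm o}.$$

**Proof.** Fix a rational $\theta\in[0,\theta_0)$, a set $J$ with $J'\neq\emptyset$, and an integer $M\ge1$. Choose $j\in J'$. Take $a$ from Theorem 2 with $\lambda=\lambda_j$, and then $\mathbf c_*$ from Lemma 7.

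Let $\phi(\mathbf c;v)$ consist of the terms of degree less than $M$ of $\mathbf x^{\rm o}_J(\mathbf c;v)$ and the terms of degree at least $M$ of $\mathbf x^{\rm o}_J(\mathbf c_*;v)$. This series converges for every $\mathbf c$. Consider
$$\psi_J(\mathbf c;\phi(\mathbf c;v),v).\tag{19}$$
By Lemma 5, its coefficients of degree $l$ are polynomials in $\mathbf c$ of degree at most $2l$. At $\mathbf c=\mathbf c_*$ it equals $\mathbf x^{\rm o}_{J'}(\mathbf c_*;v)$, which is not in $\mathcal G_\theta$. By Lemma 2, the real $\mathbf c$ for which (19) belongs to $\mathcal G_\theta$ form a null set.

Discard these null sets for the countably many triples $(\theta,J,M)$. For any remaining $\mathbf c$, the conclusion of Lemma 6 fails for every rational $\theta\in[0,\theta_0)$. Since the classes $\mathcal G_\theta$ increase with $\theta$, the theorem follows. ∎

**Corollary 1.** *For the systems of Theorem 3, the moment $\mathbf y^{\rm o}$ belongs to $\mathcal G_{1/r}$ and to no $\mathcal G_\theta$ with $\theta<\theta_0$.*

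**Proof.** The first claim is Lemma 4. For the second, the model $\dot x=s(x)$, $y=\mathbf y^{\rm o}(x)$ matches with $\mathbf x=v$ and has order $\sigma<n^{\rm o}$. ∎

The obstruction also appears at finite precision.

**Corollary 2.** *Consider a system as in Theorem 3, and let $0\le\theta<\theta_0$ and $R,\varepsilon>0$. There is a finite $\kappa$ such that no model of order less than $n^{\rm o}$ has all three of the following properties: it matches with precision of degree $\kappa$, it satisfies (4) for $l\le\kappa$, and all eigenvalues of its matrix $A$ have real part at most $-\varepsilon$.*

**Proof.** Otherwise there is such a model for every $\kappa$. Along a subsequence, the order is constant and each coefficient converges. The limit model satisfies (4) and has a Hurwitz linear part. Near such a model, each coefficient of the moment depends continuously on finitely many coefficients of the model. The limit therefore matches with precision of degree $\infty$, contradicting Theorem 3. ∎

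### 5.3. Comparison of the Upper and Lower Bounds

Table 1 combines Theorems 1 and 3. Under Assumption 4, the least order drops from $n^{\rm o}$ to at most $\sigma-m$ at the single value $\theta=1/r$. Method I thus has the best exponent among all models of order less than $n^{\rm o}$.

*Table 1. Least order of a model of class $\mathcal G_\theta$ that matches all degrees, for the systems of Theorem 3.*

| Generator | Least order is $n^{\rm o}$ | Least order is at most $\sigma-m$ |
|---|---|---|
| Assumptions 1, 3 and 4 | $\theta<1/r$ | $\theta\ge1/r$ |
| Assumptions 1 and 3 | $\theta<1/(r+2)$ | $\theta\ge1/r$ |

**Remark 3.** Assumption 4 cannot be omitted from the first row. The generator $\dot z_1=iz_1$, $\dot z_2=2iz_2+z_1^2$, together with the conjugate equations, has $r=1$. In the proof of Lemma 4, use the radius $\varepsilon_0l^{-1/2}$ for $z_1,\bar z_1$ and the radius $\varepsilon_0$ for $z_2,\bar z_2$. Then $\|\mathcal N\|\le\varepsilon_0$, and Lemma 4 and Theorem 1 hold with exponent $1/2<1/r$.

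## 6. Examples

### 6.1. Case I: A Quasi-Periodic Generator

Consider a Duffing oscillator and a harmonic oscillator,
$$\ddot q_1+q_1+q_1^3=0,\qquad\ddot q_2+2q_2=0,\qquad u=q_1+q_2.$$
All trajectories are bounded and quasi-periodic. Here $\sigma=4$, $m=1$, $d=3$ and $\omega=(1,-1,\sqrt2,-\sqrt2)$.

With $z_1=q_1-i\dot q_1$, the resonant cubic term of $\dot z_1$ is $\tfrac{3i}8z_1^2\bar z_1$. Hence $\Gamma=\{(1,1,0,0)\}$, with $c_\gamma=\tfrac{3i}8(1,-1,0,0)\notin\mathbb C\omega$. So $r=2$ and Assumption 4 holds.

Every system that satisfies Assumption 2 has a third-order model of class $\mathcal G_{1/2}$ that matches all degrees. For almost every such quintic system of order at least $6$, and almost every such quadratic system of order at least $70$, no state can be removed within any class $\mathcal G_\theta$ with $\theta<1/2$.

### 6.2. Case II: An Explicit Original Model

Let $z=v_1+iv_2$, and consider $\dot z=(i+|z|^2)z$, $u=v_1$. Again $r=2$. Take the linear system
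$$\dot x_j^{\rm o}=\lambda_jx_j^{\rm o}+u,\qquad y^{\rm o}=\sum_{j=1}^{n^{\rm o}}x^{\rm o}_j,$$
where $-\lambda_j$ is the logarithm of the $j$-th prime. It is observable and satisfies Assumption 5.

Since $\mathcal L(z|z|^{2k})=(i+(2k+1)|z|^2)\,z|z|^{2k}$, we have
$$\mathbf x_j^{\rm o}=\operatorname{Re}\sum_{k\ge0}\frac{(-1)^k(2k-1)!!}{(i-\lambda_j)^{k+1}}\,z|z|^{2k}.$$
This series is in no $\mathcal G_\theta$ with $\theta<1/2$. The states are decoupled, so $\psi_J=\mathbf x^{\rm o}_{J'}$ for every $J$, and Lemma 6 applies without any genericity argument. For every $n^{\rm o}$, matching all degrees requires $n^{\rm o}$ states if $\theta<1/2$, whereas one state suffices if $\theta\ge1/2$.

## 7. Conclusions and Future Works

For generators of finite index $r$ that satisfy Assumptions 1 and 4, and almost all stable polynomial systems that satisfy (18), every reduced-order model that matches all degrees has growth exponent at least $1/r$. Method I attains this exponent with $\sigma-m$ states.

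Two questions remain open. Without Assumption 4, the exponent has only been located between $1/(r+2)$ and $1/r$. Moreover, Corollary 2 is obtained by compactness and gives no estimate of the precision $\kappa$ at which the obstruction appears.

## Appendix. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Closure under sums, differentiation and division by a coordinate is immediate. For a series $F$ without constant term, let $F^\flat$ have coefficients $|F_\alpha|/((|\alpha|-1)!)^\theta$. Then $F\in\mathcal G_\theta$ if and only if $F^\flat$ converges. If $l_1+\dots+l_k=l$ with all $l_i\ge1$, then
$$(k-1)!\prod_i(l_i-1)!\le(l-1)!.$$
Hence $(F\circ G)^\flat$ is majorized coefficientwise by $F^\flat\circ G^\flat$. This gives closure under substitution, and so under products.

An implicit equation with invertible Jacobian can be written as $w=G(t,w)$, where $G$ and $\partial G/\partial w$ vanish at the origin. By induction on the degree, $w^\flat$ is majorized by the convergent solution of $W=G^\flat(t,W)$. Inversion is a special case. ∎

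**Proof of Lemma 2.** Let $E_R$ be the compact set of real $\mathbf c$ with $\|\mathbf c\|\le R$ and $|F_\alpha(\mathbf c)|\le R^{|\alpha|+1}(|\alpha|!)^\theta$ for all $\alpha$. For some integer $R$, the set $E_R$ has positive measure.

The Remez inequality of [12] states that, if $E$ is a subset of positive measure of a real cube, then every real polynomial of degree at most $k$ is bounded on the cube by $C^k$ times its supremum on $E$. Here $C$ depends only on $E$ and the cube. Bernstein's inequality in each variable extends this bound to any bounded complex set, with a larger $C$. Apply it to the real and imaginary parts of $F_\alpha$, with $k=O(|\alpha|)$. ∎
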